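# Lower bounds for epidemic-threshold inference from complete prevalence records in a heterogeneous SIS reaction–diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to the epidemic threshold an outbreak of initial size $\varepsilon$ can be classified when the infected density is recorded everywhere throughout a fixed time interval. We use the SIS reaction–diffusion model with standard incidence, equal known diffusivities, and uniform initial densities. Duong recently enclosed the principal eigenvalue that governs persistence in an interval containing an $O(\varepsilon)$ allowance for nonlinear saturation. We show that the exponent of this allowance can be optimal at every polynomial measurement precision. On any three-dimensional box with an irrational ratio of squared sides, for any observation time, any $k,a>0$, and all small $\varepsilon$, we construct two smooth sets of rates whose prevalence records differ by at most $\varepsilon^k$ and whose principal eigenvalues have opposite signs and modulus at least $\varepsilon^{1+a}$. The same holds on almost every rectangle if the observation time is short enough in terms of $k$ and $a$. Under Gaussian noise of the corresponding polynomial size, no test and no posterior persistence probability classifies both outbreaks reliably. We prove a matching $O(\varepsilon)$ upper bound. We also show that the obstruction disappears for constant rates, in one space dimension, when incidence is recorded, or when the precision is quasi-polynomial.

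**Key words.** SIS epidemic model, reaction–diffusion systems, epidemic threshold, principal eigenvalue, lower bounds, Bayesian inverse problems

**MSC codes.** 35R30, 35K57, 62F15, 92D30, 11P21

## 1. Introduction

A small outbreak may decline because conditions do not allow the infection to persist. It may also decline because it already exceeds a small endemic level. The two explanations lead to different long-term forecasts, and one would expect sufficiently detailed surveillance to separate them. We study how much precision this takes when the infected density is available at every location and at every time of a fixed observation period.

We work with the susceptible–infected–susceptible (SIS) model of Allen, Bolker, Lou, and Nevai [1], with transmission rate $\beta(x)$ and recovery rate $\gamma(x)$. For unit diffusivity, the reproduction number $\mathcal R_0$ exceeds one exactly when the principal Neumann eigenvalue $\lambda_*$ of $\Delta+q$ is positive, where $q=\beta-\gamma$. Duong [3] studied inference of this sign from an infection of size $\varepsilon$. If $\widehat\lambda$ is the growth rate of the infected $L^2$ norm between two times, then [3, Section 5.4] gives
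$$
\widehat\lambda\le\lambda_*\le\widehat\lambda+\mathcal E+B,\qquad B=O(\varepsilon). \tag{1.1}
$$
Here $\mathcal E$ accounts for spatial transients and $B$ for nonlinear saturation.

There are good reasons to expect that a complete record would remove both terms. The second-order expansion in [3, Sections 5.1 and 5.2] shows that prevalence carries information on $\beta$, the coefficient responsible for saturation. For the Fisher–KPP equation, Roques and Cristofol [11] prove uniqueness of the growth rate and of a constant competition coefficient from local measurements in one dimension. Cristofol and Roques [2] prove a stability inequality for two variable coefficients in a fixed experiment. For linear equations on an interval, Katz, Batenkov, and Giordano [10] recover leading eigenvalues very accurately from a single time series. These results do not say what happens uniformly over the rates as $\varepsilon\to0$, and we know of no earlier lower bound for this problem.

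The difficulty is visible in the equation for the rescaled prevalence $u=I/\varepsilon$. In our setting it reads
$$
\partial_tu=\Delta u+qu-\varepsilon\beta u^2,\qquad u(0)=1 .
$$
Replacing $(q,\beta)$ by $(q+\varepsilon b,\beta+b)$ moves $\lambda_*$ by an amount of order $\varepsilon\int b$ when $b\ge0$. It changes the equation by $\varepsilon bu(1-u)$, which is invisible wherever $u$ stays at its initial value. A subcritical infection must decline overall. We show that it can nevertheless stand still, up to any prescribed power of $\varepsilon$, on a ball whose radius is an arbitrarily small power of $\varepsilon$.

We assume equal known diffusivities and uniform initial densities throughout. Let $\omega(\varepsilon,\delta)$ be the largest difference of principal eigenvalues between two parameters on opposite sides of the threshold whose rescaled records differ by at most $\delta\le1$. We obtain four results.

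(i) On every three-dimensional box with an irrational ratio of squared sides, and for every observation time, $\omega(\varepsilon,\varepsilon^k)\ge\varepsilon^{1+a}$ for all $k,a>0$ and small $\varepsilon$. The same holds on almost every rectangle for observation times below a limit depending on the rectangle, $k$, and $a$. The rates in the examples are smooth and nearly constant (Theorem 5.1).

(ii) On every domain considered, $\omega(\varepsilon,\delta)\le C(\delta+\varepsilon)$, and this is sharp for $\delta\ge\varepsilon^2$. The resolution is of order $\min\{\delta+\varepsilon,\delta/\varepsilon\}$ for constant rates, and of order $\delta$ when incidence is also recorded (Theorem 3.1). On the three-dimensional boxes in (i) it follows that $\omega(\varepsilon,\varepsilon^k)=\varepsilon^{\min\{k,1\}+o(1)}$ (Corollary 5.2).

(iii) The result in (i) fails on an interval, where $\omega\le C\varepsilon^{-4}\delta^{1/7}$. In dimensions up to three it also fails if $\varepsilon^k$ is replaced by $\exp(-|\log\varepsilon|^{p})$ with $p$ large (Theorem 3.3).

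(iv) In the setting of (i), with Gaussian noise of the corresponding polynomial size, every prior gives the wrong side of the threshold an expected posterior probability of at least $(1-\varepsilon)/2$ under one of the two parameters (Corollary 5.3).

The starting point for (i) is classical. By Müntz's theorem, the exponentials generated by the Laplacian typically become redundant in dimensions two and three, in contrast with the one-dimensional theory of Fattorini and Russell [7]. We need a quantitative form of this redundancy for many spatial derivatives at once, and we need it for the nonlinear equation. We derive it from the lattice-point theorems of Eskin, Margulis, and Mozes [5, 6] and from the relation between the length of a spherical curve and the zeros of its random projections, as in Edelman and Kostlan [4].

Section 2 fixes the setting and Section 3 contains the upper bounds. We construct the locally stationary outbreak in Section 4, deduce the lower bounds in Section 5, and discuss their scope in Section 6. Appendix A proves the spectral lemma.

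## 2. Model, records, and threshold resolution

Let $1\le d\le3$. The domain $\Omega\subset\mathbb R^d$ is either bounded and connected with $C^2$ boundary, as in [3], or a box. Fix $T>0$ and set $Q_T=\Omega\times(0,T)$. For $0<\varepsilon\le1/2$ we consider
$$
\partial_tS-\Delta S=-\beta\frac{SI}{S+I}+\gamma I,\qquad
\partial_tI-\Delta I=\beta\frac{SI}{S+I}-\gamma I, \tag{2.1}
$$
with Neumann conditions, $S(0)=1-\varepsilon$, and $I(0)=\varepsilon$. The unit of length makes the common diffusivity one. Since (2.1) is homogeneous of degree one, this is the experiment of [3] with $S_0=i_0=1$, after reparameterizing $\varepsilon$.

The admissible set $\mathcal X_{\rm ad}$ consists of the pairs $\theta=(\beta,\gamma)\in C(\overline\Omega)^2$ with $0<\underline\beta\le\beta\le\overline\beta$ and $0<\underline\gamma\le\gamma\le\overline\gamma$. We fix
$$
\beta_0\in(\underline\beta,\overline\beta)\cap(\underline\gamma,\overline\gamma).
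$$
Such a number exists whenever both signs of $\lambda_*$ occur. Positive constants $c,C$ never depend on $\theta$, $\varepsilon$, or $\delta$.

The total density is identically one. Hence $u_\theta=I/\varepsilon$ solves
$$
\partial_tu=Lu-\varepsilon\beta u^2,\qquad u(0)=1,\qquad L=\Delta+q,\quad q=\beta-\gamma, \tag{2.2}
$$
with Neumann conditions. The rescaled incidence is $\beta u(1-\varepsilon u)$.

### 2.1. The threshold resolution

Let $\lambda_*(\theta)$ be the largest eigenvalue of $L$. It has the sign of $\mathcal R_0-1$ [1, Lemma 2.3]. For $0\le\delta\le1$ define
$$
\omega(\varepsilon,\delta)=\sup\bigl\{\lambda_*(\theta_2)-\lambda_*(\theta_1):\ \lambda_*(\theta_1)\le0\le\lambda_*(\theta_2),\ \|u_{\theta_2}-u_{\theta_1}\|_{L^\infty(Q_T)}\le\delta\bigr\},
$$
where $\theta_1,\theta_2\in\mathcal X_{\rm ad}$. If the record is known within $\delta/2$ and the true parameter has $|\lambda_*|>\omega(\varepsilon,\delta)$, then every compatible parameter lies on the correct side of the threshold.

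We write $\omega_{\rm hom}$ for the same supremum over constant rates. We write $\omega_{\rm joint}$ when the rescaled incidences must also agree within $\delta$ in $L^\infty(Q_T)$.

### 2.2. Spectral and regularity estimates

The domain of $L$ is $D=\{f\in H^2(\Omega):\partial_\nu f=0\}$. Since $d\le3$, it is an algebra embedded in $C(\overline\Omega)\cap W^{1,4}(\Omega)$. By the chain rule, for $0<r\le1$,
$$
\|f\|_D\le C,\quad f\ge r\quad\Longrightarrow\quad\|1/f\|_D\le C'r^{-3}. \tag{2.3}
$$

Let $\phi$ be the positive $L^2$-normalized principal eigenfunction. By [3, Appendix A], uniformly over $\mathcal X_{\rm ad}$, we have $c\le\phi\le C$ and the spectral gap is at least some $g_0>0$. That proof uses only continuity and positivity of the Neumann heat kernel, so it applies to boxes. The eigenvalue equation gives $\|\phi\|_D\le C$.

**Lemma 2.1.**

(a) *On $[0,T]$ we have $c\le u\le C$ and $\|\partial_tu\|_\infty+\|u\|_D\le C$.*

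(b) *There is $c_*>0$ such that, if $R\ge1$, $\varepsilon R\le c_*$, and $\lambda_*R\le1$, then $u$ extends to a holomorphic $C(\overline\Omega)$-valued function on*
$$
\Sigma_R=\{t:0<|t|<R,\ |\arg t|<\pi/4\},
$$
*bounded independently of $R$. Moreover, for $t_0>0$ and $j\ge0$,*
$$
\|\partial_t^ju\|_D+\|\Delta\partial_t^ju\|_\infty\le C_{j,t_0}\qquad\text{on }[t_0,R/2].
$$

*Proof.* Comparison gives $e^{-Ct}\le u\le e^{Ct}$. The difference $u(\cdot+h)-u$ solves a linear equation with bounded potential and initial value $O(h)$. This bounds $\partial_tu$, and (2.2) then bounds $\Delta u$.

For $t\in\Sigma_R$, the spectral theorem gives $\|e^{tL}\|_{L^2\to L^2}\le e$. Since $L1=q$, it follows that $\|e^{tL}1\|_D\le C$. Factoring out the semigroup at the real time $\min\{1,\operatorname{Re}t\}$ gives
$$
\|e^{tL}\|_{L^2\to L^\infty}\le C(1+|t|^{-3/4}).
$$
Integrating along segments, we see that
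$$
u\mapsto e^{tL}1-\varepsilon\int_0^te^{(t-r)L}\beta u(r)^2\,dr
$$
is a contraction on a fixed ball of bounded holomorphic functions when $\varepsilon R$ is small. Its fixed point extends $u$. Cauchy's estimates and (2.2) give the derivative bounds. ∎

## 3. Upper bounds for the resolution

For two parameters, write $u_j,\lambda_j,\phi_j$ for the associated quantities. Set
$$
z=u_2-u_1,\qquad h=q_2-q_1,\qquad b=\beta_2-\beta_1 .
$$
Subtracting the eigenvalue equations and the evolution equations gives
$$
(\lambda_2-\lambda_1)\int_\Omega\phi_1\phi_2\,dx=\int_\Omega h\phi_1\phi_2\,dx, \tag{3.1}
$$
$$
\partial_tz-\Delta z-\bigl(q_2-\varepsilon\beta_2(u_1+u_2)\bigr)z=hu_1-\varepsilon bu_1^2 . \tag{3.2}
$$
Let $u_1,u_2$ be bounded on a time interval $\mathcal J$, and let $\psi$ be a $D$-valued test function with compact support in $\mathcal J$. Integrating (3.2) by parts yields
$$
\Bigl|\iint(hu_1-\varepsilon bu_1^2)\psi\,dx\,dt\Bigr|
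\le C\|z\|_{L^\infty(\Omega\times\mathcal J)}\int_{\mathcal J}\bigl(\|\psi\|_D+\|\partial_t\psi\|_{L^2}\bigr)dt . \tag{3.3}
$$

### 3.1. Saturation, incidence, and constant rates

**Theorem 3.1.** *For $0<\varepsilon\le1/2$ and $0\le\delta\le1$,*
$$
\omega\le C(\delta+\varepsilon),\qquad
\omega_{\rm joint}\asymp\delta,\qquad
\omega_{\rm hom}\asymp\min\{\delta+\varepsilon,\ \delta/\varepsilon\}.
$$
*In particular, $\omega\asymp\delta+\varepsilon$ when $\delta\ge\varepsilon^2$.*

*Proof.* Take $\psi=\chi(t)\phi_1\phi_2/u_1$ in (3.3), where $\chi\in C_c^\infty(0,T)$ has integral one. Lemma 2.1(a) and (3.1) give
$$
|\lambda_2-\lambda_1|\le C\bigl(\|z\|_{L^\infty(Q_T)}+\varepsilon\|b\|_{L^1}\bigr). \tag{3.4}
$$
This bounds $\omega$. The rescaled incidence at time zero is $(1-\varepsilon)\beta$, so (3.4) also gives $\omega_{\rm joint}\le C\delta$. The constant rates $\beta=\beta_0$, $q=\pm c\delta$ show that $\omega_{\rm joint}$ and $\omega_{\rm hom}$ are at least $c\delta$.

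For constant rates, $\lambda_*=q$ and
$$
\frac1{u(t)}=1+(\varepsilon\beta-q)\int_0^te^{-qr}\,dr .
$$
Take $q=\pm\sigma$ and $\beta=\beta_0\pm\sigma/\varepsilon$, with $\sigma=c\min\{\varepsilon,\delta/\varepsilon\}$ and $c$ small. Both parameters are admissible and have $\varepsilon\beta-q=\varepsilon\beta_0$. Their records differ by at most $C\varepsilon\sigma\le\delta$. Together with the preceding example, this proves the lower bound for $\omega_{\rm hom}$.

Conversely, the increment of $1/u_j$ over $[T/2,T]$ is $e^{-q_jT/2}$ times its increment over $[0,T/2]$. When $q_1\le0$, the first increment of $1/u_1$ is at least $c\varepsilon$. Corresponding increments for the two parameters differ by $O(\delta)$, so $|q_2-q_1|\le C\delta/\varepsilon$. Since also $\omega_{\rm hom}\le\omega$, all claims follow. ∎

Thus a complete record removes the transient term in (1.1). For the linear model, (3.4) with $\varepsilon=0$ shows that $\lambda_*$ is a Lipschitz function of the record. Any further loss is caused by saturation.

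### 3.2. Eliminating the transmission rate

The terms $h$ and $\varepsilon b$ in (3.2) can be separated wherever prevalence changes in time.

**Lemma 3.2.** *Let $\mathcal J$ be a bounded interval and $0\le\chi\in C_c^\infty(\mathcal J)$. Suppose that on $\mathcal J$ the function $u=u_1$ is bounded away from zero, $u_2$ is bounded, and $\partial_t^ju$ is bounded in $D$ for $j\le3$. Set*
$$
G(x)=\int_{\mathcal J}\chi\,(\partial_tu/u)^2\,dt .
$$
*Then, for $0<r\le1$,*
$$
|\lambda_2-\lambda_1|\le Cr^{-3}\|z\|_{L^\infty(\Omega\times\mathcal J)}+C\int_\Omega\frac r{G+r}\,dx . \tag{3.5}
$$
*The last term can be omitted if $G\ge r$. The constant depends on $\mathcal J$ and $\chi$ only through the assumed bounds, $|\mathcal J|$, and $\|\chi\|_{C^2}$.*

*Proof.* For $f\in D$, let $\psi=fu^{-2}\partial_t(\chi\partial_tu)$. Then $\int\psi u^2dt=0$ and $\int\psi u\,dt=fG$. Hence (3.3) gives
$$
\Bigl|\int_\Omega hfG\,dx\Bigr|\le C\|f\|_D\|z\|_{L^\infty(\Omega\times\mathcal J)} .
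$$
Take $f=\phi_1\phi_2/(G+r)$, or $f=\phi_1\phi_2/G$ if $G\ge r$, and use (2.3) and (3.1). ∎

For the interval we use the following observability inequality [8, 9]. Suppose $\partial_ty-\partial_x^2y-Vy=f$ on $\mathcal I\times(t_1,t_2)$, with Neumann conditions on a bounded interval $\mathcal I$. For every nonempty open $\mathcal I'\subset\mathcal I$,
$$
\|y(t_2)\|_{L^2(\mathcal I)}\le C\bigl(\|y\|_{L^2(\mathcal I'\times(t_1,t_2))}+\|f\|_{L^2(\mathcal I\times(t_1,t_2))}\bigr), \tag{3.6}
$$
where $C$ depends only on $\mathcal I$, $\mathcal I'$, $t_2-t_1$, and $\|V\|_\infty$. The case $f\ne0$ follows from the usual statement by subtracting the solution with zero initial value.

**Theorem 3.3.** *The following bounds hold for all sufficiently small $\varepsilon$ and $0\le\delta\le1$.*

(a) *If $d=1$, then $\omega(\varepsilon,\delta)\le C\varepsilon^{-4}\delta^{1/7}$.*

(b) *For $d\le3$ there is $p>0$, independent of $\varepsilon$ and $\delta$, such that*
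$$
\omega(\varepsilon,\delta)\le C\varepsilon^{-6}\,\delta^{\,|\log\varepsilon|^{-p}} .
$$
*In particular, an exact record determines the sign of $\lambda_*$, and $\delta=\exp(-|\log\varepsilon|^{p+2})$ gives a resolution smaller than every power of $\varepsilon$.*

*Proof.* By monotonicity in $\delta$ we may assume $\delta>0$. Let $\theta_1,\theta_2$ be as in the definition of $\omega$. Write $u=u_1$ and $A(t)=\int u(t)\phi_1\,dx$. Since $\lambda_1\le0$, the Cauchy–Schwarz inequality gives
$$
A'=\lambda_1A-\varepsilon\int_\Omega\beta_1u^2\phi_1\,dx\le-c\varepsilon A^2 . \tag{3.7}
$$

(a) Let $\Omega=(-l,l)$ and $\mathcal J=(T/2,T)$, and take $\chi=1$ on $\mathcal J'=[5T/8,7T/8]$. By Lemma 2.1(b) with $R=2T+1$, the function $v=\partial_tu$ and its time derivatives are bounded in $W^{2,\infty}(\Omega)$ on $\mathcal J$. It solves a heat equation with bounded potential, and (3.7) gives $\|v(7T/8)\|_{L^2}\ge c\varepsilon$.

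Consider the curve $X(x)=v(x,\cdot)$ in $L^2(\mathcal J')$, and fix $x_0\in\Omega$. Choose a smooth $\zeta$ equal to one on $\Omega$ and zero for $x<-l-1$. On $(-l-2,l)$ define
$$
y(x,t)=\begin{cases}v(x,t),&x\ge x_0,\\ \zeta(x)\bigl(v(x_0,t)+(x-x_0)\partial_xv(x_0,t)\bigr),&x<x_0 .\end{cases}
$$
This function is $C^1$ across $x_0$, satisfies Neumann conditions, and vanishes for $x<-l-1$. It solves a heat equation with bounded potential and a source $f$ satisfying
$$
\|f\|_{L^2}\le C\bigl(\|v(x_0,\cdot)\|_{H^1(\mathcal J')}+\|\partial_xv(x_0,\cdot)\|_{H^1(\mathcal J')}\bigr)
\le C\bigl(\|X(x_0)\|+\|X'(x_0)\|\bigr)^{1/2}.
$$
The last step interpolates with the $H^2(\mathcal J')$ bounds. Inequality (3.6) therefore controls $v(7T/8)$ to the right of $x_0$, and the reflected argument controls it to the left. Hence
$$
\|X\|+\|X'\|\ge\sigma:=c\varepsilon^2\qquad\text{on }\Omega .
$$

Since $X'$ and $X''$ are bounded, we can divide $\Omega$ into $O(1/\sigma)$ intervals of length $O(\sigma)$, on each of which one of two alternatives holds. Either $\|X\|\ge\sigma/4$ throughout, or the projection of $X$ on a fixed unit vector has derivative at least $\sigma/4$. As $G\ge c\|X\|^2$, each interval contributes at most $C\sqrt r/\sigma$ to the integral in (3.5). Thus
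$$
\lambda_2-\lambda_1\le C\bigl(r^{-3}\delta+\varepsilon^{-4}\sqrt r\bigr),
$$
and we take $r=\delta^{2/7}$.

(b) The bound is trivial if $\delta\ge\varepsilon$. Otherwise Theorem 3.1 gives $|\lambda_j|\le C\varepsilon$, so Lemma 2.1(b) applies to both solutions with $R=c/\varepsilon$. The identity in (3.7) gives $A'\ge-C\varepsilon A$. Therefore $A\ge c$ and $A'\le-c\varepsilon$ on $[0,R]$.

On the orthogonal complement of $\phi_1$, the $L^2\to L^\infty$ norm of the semigroup is at most $C(1+t^{-3/4})e^{-g_0t}$. Variation of constants yields
$$
\|u(t)-A(t)\phi_1\|_\infty\le C\varepsilon\qquad\text{for }t_1:=1+|\log\varepsilon|/g_0\le t<R .
$$
It follows that $u\ge c$ at these times, and that $u(t_1+1)-u(t_1+1+H)\ge\varepsilon$ on $\Omega$ for a sufficiently large constant $H$. Take $\mathcal J=(t_1,t_1+H+2)$ and $\chi=1$ on $[t_1+1,t_1+H+1]$. Then $G\ge c\varepsilon^2$, and Lemma 3.2 gives
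$$
\lambda_2-\lambda_1\le C\varepsilon^{-6}\|z\|_{L^\infty(\Omega\times\mathcal J)} .
$$

It remains to propagate the smallness of $z$ to $\mathcal J$. For fixed $x$ and a suitable $C\ge1$, the function $g(s)=z(x,e^s)/C$ is holomorphic and bounded by one for $|\operatorname{Im}s|<\pi/4$, $\operatorname{Re}s<\log R$. Suppose $|g|\le\sigma\le1$ on $(-\infty,s_0]$, where $s_0+3/4<\log R$. Apply the two-constants theorem in the disc of radius $3/4$ about $s_0$, slit along its left radius. It gives $|g|\le\sigma^\vartheta$ on $(-\infty,s_0+1/2]$, with an absolute constant $\vartheta\in(0,1)$. Starting from $s_0=\log T$ and $\sigma=\delta$, we cover $\log\mathcal J$ in $O(\log|\log\varepsilon|)$ steps. Hence $\|z\|_{L^\infty(\Omega\times\mathcal J)}\le C\delta^{|\log\varepsilon|^{-p}}$. ∎

## 4. Outbreaks that are nearly stationary near a point

We make the following assumption in Sections 4 and 5 and in Appendix A.

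**Assumption 4.1.** *The domain is $\Omega=\prod_{i=1}^d(-l_i,l_i)$ with $d\in\{2,3\}$, and $l_1^2/l_2^2$ is irrational. If $d=2$, this ratio is not a Liouville number.*

Almost every choice of sides qualifies, as does $l_1^2/l_2^2=\sqrt2$.

Let $\Gamma=\prod_i(\pi/l_i)\mathbb Z$, and let $\Gamma_+$ be its points with nonnegative coordinates. For $\xi\in\Gamma_+$, the function $e_\xi(x)=\prod_i\cos(\xi_ix_i)$ is a Neumann eigenfunction of $-\Delta$ with eigenvalue $|\xi|^2$. For a finite sum $f=\sum f_\xi e_\xi$, set $|f|_1=\sum|f_\xi|$. This norm is submultiplicative. For $\Lambda>0$, let
$$
V_\Lambda=\operatorname{span}_{\mathbb R}\{e_\xi:\Lambda\le|\xi|^2\le2\Lambda\}.
$$
Every element of $V_\Lambda$ has mean zero.

Fix an integer $m\ge1$. Write $x'=(x_1,\dots,x_{d-1})$ and $\mathcal A=\{\alpha\in\mathbb N_0^{d-1}:|\alpha|\le m\}$. We collect scaled derivatives at the centre of the box in the vector
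$$
\mathcal T_\Lambda f=\bigl((-\Lambda)^{-|\alpha|}\partial_{x'}^{2\alpha}f(0)\bigr)_{\alpha\in\mathcal A}.
$$
Thus $\mathcal T_\Lambda e_\xi$ lists the monomials of degree at most $m$ in $\xi_1^2/\Lambda,\dots,\xi_{d-1}^2/\Lambda$.

### 4.1. Approximation by derivatives of heat solutions

For $\eta>0$, a *window* is an interval $[\Lambda+j\eta,\Lambda+(j+1)\eta)\subset[\Lambda,2\Lambda]$ with $j\in\mathbb N_0$.

**Lemma 4.2.** *There are $c_0\in(0,1)$ and $\eta_0\ge0$, depending only on $\Omega$ and $m$, with $\eta_0=0$ if $d=3$, such that the following holds. For each $\eta>\eta_0$ and all sufficiently large $\Lambda$, at least $c_0\Lambda/\eta$ windows $W$ satisfy*
$$
\max_{\xi\in\Gamma_+,\ |\xi|^2\in W}|P\cdot\mathcal T_\Lambda e_\xi|\ge c_0|P|\qquad\text{for all }P\in\mathbb R^{\mathcal A}. \tag{4.1}
$$

The proof is in Appendix A. We call these windows *good*. It is essential that $c_0$ does not depend on $\eta$. For a function on the complex disc $|t|<\tau$, let $\|\cdot\|_\tau$ denote its supremum norm.

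**Lemma 4.3.** *There are $C_0\ge64$ and $\tau_0\in(0,\infty]$, depending only on $\Omega$ and $m$, with $\tau_0=\infty$ if $d=3$, such that the following holds. Let $C_0T\le\tau<\tau_0$, let $n$ be an integer that is sufficiently large in terms of $\Omega,m,\tau$, and set $\Lambda=n/\tau$. For every bounded holomorphic $y:\{|t|<\tau\}\to\mathbb C^{\mathcal A}$ that is real on the real axis, there is $f\in V_\Lambda$ with*
$$
|f|_1\le C_0^n\|y\|_\tau,\qquad
\sup_{0\le t\le T}|y(t)-\mathcal T_\Lambda e^{t\Delta}f|\le(C_0T/\tau)^n\|y\|_\tau .
$$

*Proof.* Normalize $\|y\|_\tau=1$ and set $\kappa=T/\tau\le1/64$. Constants in this proof depend only on $\Omega$ and $m$. Let $\nu$ be an $\mathbb R^{\mathcal A}$-valued measure on $[0,T]$ of total variation one, and define
$$
F(z)=\int_0^Te^{-\Lambda zt}\,d\nu(t),\qquad
\sigma=\max_{\Lambda\le|\xi|^2\le2\Lambda}\bigl|F(|\xi|^2/\Lambda)\cdot\mathcal T_\Lambda e_\xi\bigr| .
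$$
The functions $\mathcal T_\Lambda e^{t\Delta}f+g$ with $f\in V_\Lambda$, $|f|_1\le C_0^n$, and $\sup|g|\le(C_0\kappa)^n$ form a closed convex subset of $C([0,T];\mathbb R^{\mathcal A})$. Its support function at $\nu$ is $C_0^n(\sigma+\kappa^n)$. By the Hahn–Banach theorem it suffices to prove
$$
\Bigl|\int_0^Ty\cdot d\nu\Bigr|\le C_0^n(\sigma+\kappa^n). \tag{4.2}
$$

We first show that
$$
M:=\max_{|z|\le2}|F(z)|\le C^n(\sigma+\kappa^n). \tag{4.3}
$$
We may assume $M\ge\kappa^n$. Since $\Lambda T=n\kappa$, we have $|F(z)|\le e^n$ for $|z|\le1/\kappa$.

*Step 1: the direction of $F$ turns in few windows.* Choose $|z_0|\le2$ with $|F(z_0)|=M$. Let $Z$ be a standard Gaussian vector in $\mathbb R^{\mathcal A}$, and let $N_Z$ count the zeros of $Z\cdot F$ in $[1,2]$. These zeros lie within distance $4$ of $z_0$. Jensen's formula on the disc of radius $1/(2\kappa)$ about $z_0$ gives
$$
N_Z\log\frac1{8\kappa}\le n+n\log\frac1\kappa+\log\frac{M|Z|}{|Z\cdot F(z_0)|}.
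$$
The last term has expectation at most $C$, because the real or the imaginary part of $F(z_0)$ has length at least $M/\sqrt2$. Also $\log(1/(8\kappa))\ge\max\{2,\frac12\log(1/\kappa)\}$. Hence $\mathbb EN_Z\le3n$ for large $n$.

Let $E=2^m|\mathcal A|^{1/2}$, which bounds $|\mathcal T_\Lambda e_\xi|$ for $|\xi|^2\le2\Lambda$, and set $\vartheta=c_0/(2E)$. Call a window $W$ *turning* if $F$ takes two nonzero values on $W/\Lambda$ that make an angle of at least $\vartheta$. With probability at least $\vartheta/\pi$, the function $Z\cdot F$ has opposite signs at those two points, and so vanishes between them. The windows are disjoint. Therefore at most $3\pi n/\vartheta$ of them are turning.

*Step 2: $F$ is small somewhere in every other good window.* Let $W$ be good and not turning. We claim that $|F|\le2\sigma/c_0$ at some point of $W/\Lambda$. This is clear if $F$ vanishes there. Otherwise let $P$ be the value of $F/|F|$ at any point of $W/\Lambda$, and choose $\xi$ by (4.1). At $z=|\xi|^2/\Lambda$ we have
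$$
\frac{|F(z)\cdot\mathcal T_\Lambda e_\xi|}{|F(z)|}\ge c_0-\vartheta E=\frac{c_0}2,
$$
which proves the claim.

*Step 3: interpolation.* Set
$$
c_1=\frac{c_0}{2+3\pi/\vartheta},\qquad\eta=\frac{c_1}\tau,\qquad\tau_0=\frac{c_1}{\eta_0}.
$$
Then $\eta>\eta_0$, and Lemma 4.2 provides at least $(2+3\pi/\vartheta)n$ good windows. At least $2n$ of them are not turning. Using every second one, we obtain points $z_1<\dots<z_n$ in $[1,2]$ with gaps at least $\eta/\Lambda=c_1/n$ and $|F(z_j)|\le2\sigma/c_0$.

On $|z|\le2$, the sum of the moduli of the Lagrange basis polynomials for these points is at most
$$
\sum_{j=1}^n\frac{(4n/c_1)^{n-1}}{(j-1)!\,(n-j)!}\le(8e/c_1)^n .
$$
Hermite's remainder formula on the circle of radius $1/\kappa$ bounds the interpolation error on $|z|\le2$ by $2(8e\kappa)^n$. This proves (4.3).

*Step 4: moments.* Cauchy's estimate for $F$ on the unit circle gives
$$
\Bigl|\int_0^Tt^j\,d\nu\Bigr|\le M\,j!\,\Lambda^{-j}\le M\tau^j,\qquad0\le j<n .
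$$
The $j$th Taylor coefficient of $y$ has length at most $\tau^{-j}$. Splitting the Taylor series at degree $n$ gives $|\int y\cdot d\nu|\le nM+2\kappa^n$. Together with (4.3), this proves (4.2). ∎

### 4.2. The nonlinear construction

We now use a small oscillating $q$ to cancel, near the origin, the decline caused by saturation.

**Proposition 4.4.** *Let $k,m\ge1$ be integers. There is $T_0=T_0(\Omega,k,m)\in(0,\infty]$, with $T_0=\infty$ if $d=3$, such that the following holds for $T<T_0$. For all sufficiently small $\varepsilon$ there is a smooth $q$ with*
$$
\int_\Omega q\,dx=0,\qquad\|q\|_{C^s}\le C_s\varepsilon^{2/3}\quad(s\in\mathbb N_0), \tag{4.4}
$$
*for which the solution of (2.2) with $\beta=\beta_0$ satisfies*
$$
|u(x,t)-1|\le C(\varepsilon^k+|x|^m)\qquad\text{on }Q_T . \tag{4.5}
$$

*Proof.* Set $K=2^{m+1}k$. With $C_0,\tau_0$ from Lemma 4.3, choose $\mu>0$ and then $\kappa\in(0,1/C_0)$ so that
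$$
\mu\max\{4^K,\log C_0\}\le\tfrac1{20},\qquad(C_0\kappa)^\mu\le e^{-K-1}.
$$
Define
$$
T_0=\kappa\tau_0,\qquad\tau=T/\kappa,\qquad n=\lfloor\mu|\log\varepsilon|\rfloor,\qquad\Lambda=n/\tau .
$$
For small $\varepsilon$, Lemma 4.3 applies and
$$
C_0^n\le\varepsilon^{-1/20},\qquad e^{4^Kn}\le\varepsilon^{-1/20},\qquad(C_0\kappa)^n\le\varepsilon^K . \tag{4.6}
$$

*Step 1: an approximation that is entire in time.* The function $w=u-1$ solves
$$
w=\mathcal D\bigl(q+\Phi(q,w)\bigr),\qquad
\Phi(q,w)=qw-\varepsilon\beta_0(1+w)^2,\qquad
\mathcal Dg(t)=\int_0^te^{(t-r)\Delta}g(r)\,dr .
$$
For $q$ in the ball $\mathcal B=\{q\in V_\Lambda:|q|_1\le\varepsilon^{3/4}\}$, define $w_0=0$ and $w_{j+1}=\mathcal D(q+\Phi(q,w_j))$. Each step after the first at most doubles the largest frequency. Hence $w_0,\dots,w_K$ and $\Phi(q,w_{K-1})$ involve only modes with $|\xi|^2\le4^K\Lambda$, and their coefficients are entire in $t$.

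Equip such functions with the norm $\|g\|=\sup_{|t|<\tau}|g(t)|_1$. On these modes, $e^{t\Delta}$ has norm at most $e^{4^Kn}$ for $|t|<\tau$, and $\Delta$ has norm $O(|\log\varepsilon|)$. By (4.6), both $\mathcal D$ and $\partial_t\mathcal D=1+\Delta\mathcal D$ have norm at most $\varepsilon^{-1/10}$ for small $\varepsilon$. The operator $\mathcal T_\Lambda$ has norm at most $C$.

For $q,\tilde q\in\mathcal B$ and $\|w\|,\|\tilde w\|\le\varepsilon^{1/2}$, we have
$$
\|\Phi(q,w)\|\le C\varepsilon,\qquad
\|\Phi(q,w)-\Phi(\tilde q,\tilde w)\|\le\varepsilon^{1/2}|q-\tilde q|_1+C\varepsilon^{3/4}\|w-\tilde w\| .
$$
Induction on $j\le K$ shows that $\|w_j\|\le\varepsilon^{1/2}$ and that $q\mapsto w_j$ has Lipschitz constant at most $2\varepsilon^{-1/10}$. Since $\partial_t\mathcal Dq=e^{t\Delta}q$, we can write
$$
\mathcal T_\Lambda\partial_tw_K=\mathcal T_\Lambda e^{t\Delta}q+Y(q),\qquad
Y(q)=\mathcal T_\Lambda\partial_t\mathcal D\,\Phi(q,w_{K-1}),
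$$
where
$$
\|Y(0)\|_\tau\le C\varepsilon^{9/10},\qquad
\|Y(q)-Y(\tilde q)\|_\tau\le C\varepsilon^{2/5}|q-\tilde q|_1 . \tag{4.7}
$$

*Step 2: choice of $q$.* Start with $q^{(0)}=0$ and $y_0=Y(0)$. Given $y_i$, apply Lemma 4.3 to $-y_i$ to obtain $f_i\in V_\Lambda$, and set
$$
q^{(i+1)}=q^{(i)}+f_i,\qquad y_{i+1}=Y(q^{(i+1)})-Y(q^{(i)}).
$$
By (4.6) and (4.7), as long as the iterates lie in $\mathcal B$,
$$
|f_i|_1\le\varepsilon^{-1/20}\|y_i\|_\tau,\qquad
\|y_{i+1}\|_\tau\le C\varepsilon^{7/20}\|y_i\|_\tau\le\tfrac12\|y_i\|_\tau .
$$
The partial sums of $\sum|f_i|_1$ are thus at most $C\varepsilon^{17/20}$. The iterates therefore remain in $\mathcal B$ and converge to some $q\in\mathcal B$, and $\sum y_i=Y(q)$. On $[0,T]$ we obtain
$$
|\mathcal T_\Lambda\partial_tw_K|\le\sum_i|y_i+\mathcal T_\Lambda e^{t\Delta}f_i|
\le\varepsilon^K\sum_i\|y_i\|_\tau\le\varepsilon^K . \tag{4.8}
$$
Since $q\in V_\Lambda$ and $\|q\|_{C^s}\le C_s\Lambda^{s/2}\varepsilon^{3/4}$, property (4.4) holds.

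*Step 3: return to the exact solution.* Regard all functions as even and $2l_i$-periodic in each $x_i$. Such functions satisfy the Neumann conditions on $\Omega$. For $t\ge0$ the heat semigroup is a contraction on the periodic space $C^s$. By (4.4), for each fixed $s$ and small $\varepsilon$, the iteration of Step 1 is a contraction with constant $C\varepsilon^{2/3}$ on the unit ball of $C([0,T];C^s)$. Its limit is $u-1$. Using the equations for the time derivatives, we get
$$
\sup_{0\le t\le T}\|\partial_t(u-w_K)\|_{C^{s-2}}\le C\varepsilon^{2K/3}.
$$
Moreover, each fixed space–time derivative of $u$ is bounded uniformly for small $\varepsilon$.

Let $v=\partial_tu$. By evenness, a spatial derivative of $v$ vanishes at the origin if its order in some variable is odd. Combining this with (4.8) and $\Lambda=O(|\log\varepsilon|)$ proves the cases $j=0,1$ of
$$
\sup_{0\le t\le T}|\partial_x^\alpha v(0,t)|\le C\varepsilon^{K/2^{j+1}}
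\qquad\text{for }\alpha\in\mathbb N_0^d,\ |\alpha|\le m,\ \alpha_d\le j . \tag{4.9}
$$

*Step 4: derivatives in the remaining direction.* Suppose (4.9) holds for some $j\ge1$. Let $|\alpha|\le m$ and $\alpha_d=j+1$, and write $\partial^\alpha=\partial^{\tilde\alpha}\partial_{x_d}^2$. The equation for $v$ gives
$$
\partial^\alpha v=\partial_t\partial^{\tilde\alpha}v-\partial^{\tilde\alpha}\Delta_{x'}v-\partial^{\tilde\alpha}\bigl((q-2\varepsilon\beta_0u)v\bigr).
$$
At the origin, the last two terms are controlled by (4.9). For the first term we apply Landau's inequality
$$
\|g'\|_\infty\le C\bigl(\|g\|_\infty+\|g\|_\infty^{1/2}\|g''\|_\infty^{1/2}\bigr)
$$
on $[0,T]$ to $g=\partial^{\tilde\alpha}v(0,\cdot)$. This halves the exponent and proves (4.9) for $j+1$.

At $j=m$, all spatial derivatives of $v$ up to order $m$ are $O(\varepsilon^k)$ at the origin. Taylor's formula in $x$ and integration in $t$ give (4.5). ∎

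## 5. Lower bounds and posterior uncertainty

### 5.1. Nearly identical records on opposite sides of the threshold

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $k,a>0$ and $s\in\mathbb N_0$. There is $T_0=T_0(\Omega,k,a,s)\in(0,\infty]$, with $T_0=\infty$ if $d=3$, such that the following holds for $T<T_0$. For all sufficiently small $\varepsilon$ there are smooth $\theta_\pm=(\beta_\pm,\gamma_\pm)\in\mathcal X_{\rm ad}$ with*
$$
\lambda_*(\theta_-)\le-\varepsilon^{1+a},\qquad
\lambda_*(\theta_+)\ge\varepsilon^{1+a},\qquad
\|u_{\theta_+}-u_{\theta_-}\|_{L^\infty(Q_T)}\le\varepsilon^k .
$$
*All four rates converge to $\beta_0$ in $C^s(\overline\Omega)$ as $\varepsilon\to0$.*

*Proof.* We may assume that $a\le1/2$ and that $k$ is an integer. Define $\rho$ by $\rho^{s+1+d}=\varepsilon^{a/2}$, and choose an integer $m\ge2k(s+1+d)/a$, so that $\rho^m\le\varepsilon^k$. Let $T_0$, $q$, and $u$ be given by Proposition 4.4.

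Fix a smooth $b_0\ge0$ supported in the unit ball, with integral one, and set
$$
b(x)=\rho^{s+1}b_0(x/\rho),\qquad
\beta_\pm=\beta_0\pm b,\qquad
q_\pm=q\pm\varepsilon b,\qquad
\gamma_\pm=\beta_\pm-q_\pm .
$$
For small $\varepsilon$ we have $\int_\Omega b\,dx=\varepsilon^{a/2}$ and $\|b\|_{C^s}\le C\rho$. Together with (4.4), this gives convergence of the rates and admissibility.

Let $V$ be a bounded potential with mean $\overline V$. Constant test functions show that the principal eigenvalue of $\Delta+V$ is at least $\overline V$. For $\|\varphi\|_{L^2}=1$, Poincaré's inequality gives
$$
\int_\Omega(V-\overline V)\varphi^2dx=\int_\Omega(V-\overline V)(\varphi^2-\overline\varphi^{\,2})\,dx
\le4\|V\|_\infty\|\varphi-\overline\varphi\|_{L^2}\le\|\nabla\varphi\|_{L^2}^2+C\|V\|_\infty^2 .
$$
The eigenvalue is therefore at most $\overline V+C\|V\|_\infty^2$. Taking $V=q_\pm$ and using (4.4), we find
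$$
\lambda_*(\theta_\pm)=\pm|\Omega|^{-1}\varepsilon^{1+a/2}+O(\varepsilon^{4/3}),
$$
which proves the eigenvalue bounds.

By (3.2), the difference $u_{\theta_\pm}-u$ solves a heat equation with bounded potential, zero initial value, and source $\pm\varepsilon bu(1-u)$. On the support of $b$, estimate (4.5) gives $|1-u|\le C\varepsilon^k$. The maximum principle yields $\|u_{\theta_\pm}-u\|_{L^\infty(Q_T)}\le C\varepsilon^{k+1}$. ∎

**Corollary 5.2.** *Under Assumption 4.1 with $d=3$, for every $T>0$ and $k>0$,*
$$
\lim_{\varepsilon\to0}\frac{\log\omega(\varepsilon,\varepsilon^k)}{\log\varepsilon}=\min\{k,1\}.
$$
*The corresponding limit is $k$ for $\omega_{\rm joint}$. For $\omega_{\rm hom}$ it is $k-1$ when $k\ge2$.*

*Proof.* Theorem 3.1 gives every assertion except the lower bound on $\omega$ for $k>2$. That bound follows from Theorem 5.1, since $a>0$ is arbitrary. ∎

### 5.2. Tests and persistence probabilities

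After whitening the noise, a linear Gaussian prevalence experiment has the form
$$
Y=\mathcal OI_\theta+Z,\qquad Z\sim N(0,\mathrm{Id}_J),
$$
with $\mathcal O:C(\overline{Q_T})\to\mathbb R^J$ bounded and linear. Both $J$ and $\mathcal O$ may depend on $\varepsilon$. For example, $J$ point values or averages with independent errors of standard deviation $\sigma$ give $\|\mathcal O\|\le\sqrt J/\sigma$.

**Corollary 5.3.** *In the setting of Theorem 5.1, suppose $\|\mathcal O\|\le\varepsilon^{-k}$. Then every measurable $\Pi:\mathbb R^J\to[0,1]$ satisfies*
$$
\mathbb E_{\theta_-}\Pi(Y)+\mathbb E_{\theta_+}\bigl[1-\Pi(Y)\bigr]\ge1-\varepsilon .
$$
*This applies to every test for persistence. It also applies to the posterior probability $\Pi(Y)=\mathbb P(\mathcal R_0>1\mid Y)$ for every prior, which may depend on $\varepsilon$.*

*Proof.* Since $I=\varepsilon u$, the two observation means are at distance at most $\varepsilon$. The Kullback–Leibler divergence of the data laws is at most $\varepsilon^2/2$. By Pinsker's inequality, the two expectations of $\Pi$ differ by at most $\varepsilon$. ∎

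## 6. Discussion

For the parameters of Theorem 5.1, the identity $(L-\lambda_*)1=q_\pm-\lambda_*$ and the spectral gap show that the initial profile is within $O(\varepsilon^{2/3})$ of the principal eigenspace in $L^2$. The transient term $\mathcal E$ of [3] is at most quadratic in this distance, so the interval (1.1) has length $O(\varepsilon)$. On the other hand, an interval valid for all parameters compatible with the record $u_{\theta_-}$ at precision $\varepsilon^k$ must have length at least $2\varepsilon^{1+a}$. On these examples, the bracket (1.1) is therefore optimal up to a factor $C\varepsilon^{-a}$, even in comparison with methods that use the whole prevalence field. In particular, continuing the low-prevalence expansion to a higher finite order cannot improve the exponent of the saturation allowance uniformly over $\mathcal X_{\rm ad}$.

Incidence behaves very differently. The total incidences of the two outbreaks at time zero differ by $2(1-\varepsilon)\varepsilon^{1+a/2}$. One incidence measurement with relative error $\varepsilon^a$ thus separates two outbreaks that the complete prevalence record at precision $\varepsilon^k$ does not. In [3], incidence serves to separate the two rates. Near the threshold it can also be needed to decide persistence at polynomial precision.

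**Concluding remarks.** The lower bounds remain valid when the diffusivities or the initial densities are unknown, provided the enlarged model contains (2.1). The upper bounds are proved only for (2.1), and we have not optimized the exponents in Theorem 3.3.

Theorem 5.1 uses the explicit spectrum of a box, whereas [3] assumes a $C^2$ boundary. On general $C^2$ domains we have shown optimality of the saturation allowance only for $\delta\ge\varepsilon^2$. We do not know whether Theorem 5.1 holds on a generic smooth three-dimensional domain, or whether its restriction on $T$ is necessary in the plane. The construction is asymptotic, and our proof gives no numerical value for how small $\varepsilon$ must be.

## Appendix A. Spectral windows on a box

We use the following result.

**Theorem A.1** (Eskin, Margulis, and Mozes [5, Theorem 2.1], [6, Theorem 1.3]). *Let $B$ be a real quadratic form of signature $(d,d)$ on $\mathbb R^{2d}$, $d\in\{2,3\}$, that is not a multiple of a rational form. If $d=2$, assume that for some $N$ there are no integral form $B'$ and real $r\ge2$ with $\|B-B'/r\|\le r^{-N}$. Let $\mathcal S=\{v:|v|<\varrho(v/|v|)\}$, where $\varrho$ is positive and continuous on the unit sphere. For each $\eta>0$, as $R\to\infty$,*
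$$
\#\{v\in\mathbb Z^{2d}\cap R\mathcal S:|B(v)|<\eta\}\sim\operatorname{vol}\{v\in R\mathcal S:|B(v)|<\eta\},
$$
*where for $d=2$ the points of isotropic subspaces are omitted from the count.*

We apply it to $B(\xi,\tilde\xi)=|\xi|^2-|\tilde\xi|^2$ on $\Gamma\times\Gamma$. In lattice coordinates this form is diagonal with coefficients $\pm\pi^2/l_i^2$, so it is not a multiple of a rational form. An approximation $\|B-B'/r\|\le r^{-N}$ with $N$ large would give a fraction with denominator $O(r)$ within $O(r^{-N})$ of $l_1^2/l_2^2$. For $d=2$, Assumption 4.1 excludes this once $N$ is large enough. The change to lattice coordinates preserves the class of sets $\mathcal S$ and multiplies volumes by a constant.

*Proof of Lemma 4.2.* Let
$$
\mathsf s(\xi)=(\xi_1^2,\dots,\xi_{d-1}^2)/|\xi|^2,\qquad U=[1/8,1/4]^{d-1}.
$$
Divide $U$ into $M^{d-1}$ congruent cells, with $M$ to be chosen, and put $\sigma=M^{1-d}$. The constants $c,C$ below depend only on $\Omega$. The required size of $\Lambda$ may also depend on $m$, $M$, and $\eta$.

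For one open cell, let $\mathcal C$ be the cone of $\xi\in(0,\infty)^d$ with $\mathsf s(\xi)$ in that cell. Its solid angle is comparable to $\sigma$. For large $\Lambda$, the set
$$
X=\{\xi\in\Gamma\cap\mathcal C:\Lambda\le|\xi|^2<3\Lambda/2\}
$$
satisfies $c\sigma\Lambda^{d/2}\le\#X\le C\sigma\Lambda^{d/2}$, and each value $|\xi|^2$ with $\xi\in X$ lies in a window.

We bound the number $N_2$ of pairs in $X\times X$ with $|B|<\eta$. Choose an open cone $\mathcal C'\supset\overline{\mathcal C}\setminus\{0\}$ of solid angle at most $C\sigma$. Choose a continuous $\varrho$ with values in $[\sigma,3]$ that equals $\sigma$ outside $\mathcal C'\times\mathcal C'$ and equals $3$ on the directions of the compact set
$$
\{(\xi,\tilde\xi)\in\overline{\mathcal C}\times\overline{\mathcal C}:1\le|\xi|^2,|\tilde\xi|^2\le3/2\}.
$$
Then $X\times X\subset\sqrt\Lambda\,\mathcal S$. Polar coordinates in each factor give
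$$
\operatorname{vol}\{v\in\sqrt\Lambda\,\mathcal S:|B(v)|<\eta\}
\le C\sigma^2\eta\Lambda^{d-1}+C\eta(\sigma^2\Lambda)^{d-1}\le C\sigma^2\eta\Lambda^{d-1}.
$$

If $d=3$, Theorem A.1 yields, for every $\eta>0$ and large $\Lambda$,
$$
N_2\le C\sigma^2\eta\Lambda^{d-1}. \tag{A.1}
$$
If $d=2$, an omitted pair satisfies $B=0$. Irrationality and positivity of the coordinates then force $\xi=\tilde\xi$. These pairs contribute at most $C\sigma\Lambda$, so (A.1) holds when $\eta\ge M$. We set $\eta_0=M$ in this case.

Say that the cell *occupies* a window $W$ if $|\xi|^2\in W$ for some $\xi\in X$. By the Cauchy–Schwarz inequality, each cell occupies at least
$$
(\#X)^2/N_2\ge c_2\Lambda/\eta
$$
windows, where $c_2\in(0,1)$ depends only on $\Omega$. There are at most $\Lambda/\eta$ windows. Averaging over the cells shows that at least $c_2\Lambda/(2\eta)$ windows are each occupied by a proportion at least $c_2/2$ of the cells. We show that these windows are good.

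Identify $P\in\mathbb R^{\mathcal A}$ with the polynomial $\sum_\alpha P_\alpha\zeta^\alpha$. A nonzero polynomial vanishes only on a null set. By compactness, there is $c_3=c_3(\Omega,m)>0$ such that
$$
\bigl|\{\zeta\in U:|P(r\zeta)|\le2c_3\}\bigr|<\tfrac12c_2|U|\qquad\text{whenever }|P|=1,\ 1\le r\le2 .
$$
Let $W$ be one of the selected windows, let $|P|=1$, and put $r=\inf W/\Lambda$. Some cell occupying $W$ contains a point $\zeta$ with $|P(r\zeta)|>2c_3$. That cell provides $\xi\in\Gamma_+$ with $|\xi|^2\in W$ and
$$
\Bigl|\frac{|\xi|^2}\Lambda\,\mathsf s(\xi)-r\zeta\Bigr|\le C\Bigl(\frac1M+\frac\eta\Lambda\Bigr).
$$
The polynomials with $|P|=1$ are uniformly Lipschitz on $[0,1]^{d-1}$. Fix $M$ sufficiently large in terms of $\Omega$ and $m$. For large $\Lambda$ we then have
$$
|P\cdot\mathcal T_\Lambda e_\xi|=\bigl|P\bigl(|\xi|^2\mathsf s(\xi)/\Lambda\bigr)\bigr|\ge c_3 .
$$
The lemma follows with $c_0=\min\{c_2/2,c_3\}$. ∎
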